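\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bbm,enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\one}{\mathbbm{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cw}{\mathrm{cw}}

\newtheorem{theorem}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\title{A canonical way to weight kernel scores for high-impact events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Weighted scoring rules direct forecast evaluation towards the outcomes that matter most. In several dimensions, however, a weight function does not determine a score: there are competing constructions, and most require further choices, such as a chaining function or a centre. We prove that exactly one rule for weighting kernel scores is localising, consistent, monotone, and affine in the weight. This holds on any outcome space, for every measurable weight, and when arbitrary proper scoring rules are allowed as outputs. The rule turns the continuous ranked probability score (CRPS) into the threshold-weighted CRPS for one- and two-tailed weights. It turns the energy score into a new, continuous score, which is strictly locally proper for lower semicontinuous weights. This score has a closed form for half-spaces, balls and their complements, and can be approximated for continuous weights and orthants by a single Cholesky factorisation. Finally, we classify the smooth proper scoring rules on four or more categories for which the regret attributable to a region depends on that region alone. They are the kernel scores and the shifted logarithmic scores, and for the logarithmic score the same principle yields the censored likelihood.
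\end{abstract}

\section{Introduction}

The users of a forecast are rarely equally concerned about all outcomes, and forecast evaluation should reflect this. For probabilistic forecasts, evaluation is usually based on scoring rules. Let $(\X,\mathcal{A})$ be a measurable outcome space and $\M$ a convex class of probability measures on it. Except in Section \ref{sec:beyond}, $\M$ contains the Dirac measures, and hence all ensemble forecasts. A scoring rule is a function $S\colon \M\times\X\to\R$ for which $S(P,Q)=\E_Q[S(P,Y)]$ exists and is finite for all $P,Q\in\M$. It is proper if its divergence, or regret,
\[
d_S(P,Q)=S(P,Q)-S(Q,Q)
\]
is always non-negative. We identify scoring rules that differ by a function of the outcome alone; equivalently, those that have the same divergence.

\bigskip

The interests of a user can be expressed by a weight function, that is, a measurable map $w\colon\X\to[0,1]$. Multiplying a proper score by $w(y)$ generally destroys its propriety \citep{GR11,Lerch17}. The two classical remedies are the threshold-weighted continuous ranked probability score (twCRPS) of \citet{MW76} and \citet{GR11},
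\[
\mathrm{twCRPS}(F,y;w)=\int_\R (F(z)-\one\{y\le z\})^2\,w(z)\dd z,
\]
and the censored likelihood score of \citet{Diks11}. The first is univariate and the second requires a density. Neither applies to multivariate ensembles, which are the usual forecasts for compound events.

\bigskip

\citet{Allen22} address this by working with kernel scores, a class that includes the CRPS and the energy score \citep{GR07,WZ25}. They either transform the inputs of the kernel by a chaining function or re-scale its output, and they compare both methods with the outcome-weighted scores of \citet{HK17}. More recently, \citet{dP25} have localised general scoring rules by censoring, which for distance-based scores moves the irrelevant probability mass to chosen pivotal points; see also \citet{Red26}. \citet{Pic25} study transformations more broadly. There are thus many weighted scores for one weight function, and they can rank forecasts differently. This happens for two chaining functions in the flood study of \citet{Allen22}, who stress that outside the univariate case they have no canonical way to pass from a weight to a chaining function.

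\bigskip

The present article shows that a canonical weighting exists. We list four properties that the twCRPS has for increasing weights, and prove that exactly one rule for weighting kernel scores has all four. We use kernel scores in the following form.

\begin{defin}
Let $\varphi$ be a measurable map from $\X$ to a separable real Hilbert space $\HH$, with $\E_P\|\varphi(X)\|^2<\infty$ for all $P\in\M$. Put $\rho(x,x')=\|\varphi(x)-\varphi(x')\|^2$ and $m(\mu)=\int\varphi\dd\mu$. The \emph{kernel score} with kernel $\rho$ and feature map $\varphi$ is
\[
S(P,y)=\E_P[\rho(X,y)]-\frac12\E_P[\rho(X,X')]=\|m(P)-\varphi(y)\|^2,
\]
where $X,X'\sim P$ are independent. Its divergence is $\|m(P-Q)\|^2$.
\end{defin}

Every continuous conditionally negative definite kernel on a separable metric space that vanishes on the diagonal has such a feature map \citep[Chapter 3]{Berg84}. After translating $\varphi$ and shrinking $\HH$, we may assume that the differences $\varphi(x)-\varphi(x')$ span a dense subspace of $\HH$.

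\bigskip

Two classical objects enter the construction. One is the shorted operator of \citet{Krein47} and \citet{AT75}, which was characterised axiomatically by \citet{NA76} and is familiar in statistics as the kriging covariance. The other is the Choquet integral, whose usual characterisations assume additivity over comonotonic functions \citep{Sch86,GN20}. We assume no such additivity, nor that the weighted score is a kernel score. Both are consequences, and the key step is a rigidity property of nested projections (Lemma \ref{lem:rigid}).

\bigskip

Section \ref{sec:local} treats indicator weights, and Section \ref{sec:main} contains the existence and uniqueness theorem. Section \ref{sec:multi} works out the weighted energy score. Section \ref{sec:beyond} determines which other scoring rules can be localised in the same way, and Section \ref{sec:disc} concludes. Proofs are collected in the appendix.

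\section{Localised versions of kernel scores}\label{sec:local}

\subsection{Definitions and properties}

Following \citet{HK17}, a scoring rule $T$ is \emph{localising on} $A\in\mathcal{A}$ if $T(P,\cdot)=T(Q,\cdot)$ whenever the restrictions of $P$ and $Q$ to $A$ agree. If $T$ is also proper, and $d_T(P,Q)=0$ implies that these restrictions agree, then $T$ is \emph{strictly locally proper on} $A$.

\bigskip

Localisation alone does not tie a weighted score to the score from which it came. The twCRPS has such a tie: subtracting it from the CRPS leaves another proper scoring rule, the twCRPS with weight $1-w$.

\begin{defin}
Let $S$ and $T$ be proper scoring rules. We call $T$ a \emph{component} of $S$, and write $T\preceq S$, if $S-T$ is proper; that is, if $d_T\le d_S$.
\end{defin}

The regret under a component can therefore be read as a share of the total regret.

\subsection{The greatest localising component}

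Let $S$ be a kernel score and $A\in\mathcal{A}$. Let $N_A$ be the closed span of $\{\varphi(z)-\varphi(z'):z,z'\notin A\}$, and let $\Pi_A$ be the orthogonal projection onto $N_A^\perp$. These projections increase with $A$, from $\Pi_\emptyset=0$ to $\Pi_\X=I$. We write $S_A$ for the kernel score with feature map $\Pi_A\varphi$, and $\rho_A$ for its kernel. Then
\begin{equation}\label{eq:inf}
d_{S_A}(P,Q)=\inf_\nu\|m(P-Q+\nu)\|^2,
\end{equation}
where $\nu$ runs over the finite linear combinations of Dirac measures at points outside $A$ that have total mass zero. In particular, $S_A$ does not depend on the choice of feature map. It retains the part of the forecast error that no signed redistribution of mass outside $A$ can repair.

\begin{theorem}\label{thm:greatest}
Let $S$ be a kernel score and $A\in\mathcal{A}$. Then $S_A$ is localising on $A$ and $S_A\preceq S$. Every proper scoring rule $T$ that is localising on $A$ and satisfies $T\preceq S$ also satisfies $T\preceq S_A$.
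\end{theorem}

When $T$ is itself a kernel score, this is the extremal property of the shorted operator. The theorem extends it to all proper scoring rules.

\begin{remark}
The functions $f=\langle h,\varphi(\cdot)\rangle$ that are constant outside $A$ are those with $h\in N_A^\perp$. Hence $d_{S_A}(P,Q)$ is the supremum of $(\E_Pf-\E_Qf)^2$ over such functions with $\|h\|\le1$. It is the worst squared error in expected impact among users whose impact is constant outside $A$.
\end{remark}

\section{Making weighted scores from unweighted ones}\label{sec:main}

\subsection{Existence and uniqueness}

\begin{defin}
A \emph{weighting rule} assigns a proper scoring rule $S^w$ on $\M$ to each kernel score $S$ and weight function $w$. We consider the following requirements.
\begin{enumerate}[(W1)]
\item \emph{Locality.} $S^w$ is localising on $\{w>0\}$.
\item \emph{Consistency.} If $S$ is already localising on $A$, then $S^{\one_A}=S$.
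\item \emph{Monotonicity.} If $S\preceq T$ and $w\le w'$, then $S^w\preceq T^{w'}$.
\item \emph{Affinity.} $S^{a+bw}=aS+bS^w$ for constants $a,b\ge0$ with $a+b\le1$.
\end{enumerate}
\end{defin}

By (W3), raising the weight or starting from a more demanding score cannot reduce the regret. By (W4), a constant background weight adds the corresponding multiple of the unweighted score. No continuity in $w$, $P$ or $y$ is assumed.

\begin{theorem}\label{thm:main}
There is exactly one weighting rule that satisfies (W1)--(W4). It is given by
\begin{equation}\label{eq:cw}
\cw S(P,y;w)=\int_0^1 S_{\{w>t\}}(P,y)\dd t .
\end{equation}
This is the kernel score with kernel $\rho_w=\int_0^1\rho_{\{w>t\}}\dd t$ and feature map $W^{1/2}\varphi$, where $W=\int_0^1\Pi_{\{w>t\}}\dd t$.
\end{theorem}

We call $\cw S$ the \emph{canonically weighted} score. The map $W^{1/2}\varphi$ plays the role of the chaining function associated with $w$. It takes values in the feature space rather than the outcome space.

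\begin{remark}
No requirement can be omitted. The four rules
\[
(\sup w)S,\qquad (\inf w)S,\qquad (\inf w)S+(\sup w-\inf w)S_{\{w>\inf w\}},\qquad \cw S(\cdot,\cdot\,;w^2)
\]
satisfy all requirements other than (W1), (W2), (W3) and (W4), respectively. Each differs from Equation \ref{eq:cw} when $S$ is the CRPS and $w$ is a Gaussian distribution function.
\end{remark}

\subsection{Relation to existing weighted scores}

\begin{propo}\label{prop:crps}
Let $S$ be the CRPS, with kernel $|x-x'|$ on $\R$. If each set $\{w\le t\}$ is an interval or is empty, then $\cw S(F,y;w)=\mathrm{twCRPS}(F,y;w)$. If instead $w=\one_{[a,b]}$ with $a<b$, and $\Delta(z)=F(z)-\one\{y\le z\}$, then
\[
\cw S(F,y;w)=\int_a^b\Delta(z)^2\dd z-\frac1{b-a}\left(\int_a^b\Delta(z)\dd z\right)^2 .
\]
\end{propo}

The first case covers monotone and two-tailed weights, so Theorem \ref{thm:main} gives an axiomatic derivation of the twCRPS. For a bounded interval, the twCRPS is not localising \citep{HK17}, and the second term repairs this.

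\bigskip

Now consider the chaining function $v$ that fixes $A$ pointwise and sends its complement to a centre $x_0\notin A$. This gives the localising threshold-weighted score $\mathrm{tw}S$ of \citet{Allen22}, with feature map $\varphi\circ v$. It coincides with their vertically re-scaled score with the same centre, and with censoring at a single pivot. Since $\Pi_A\varphi\circ v=\Pi_A\varphi$, we have $S_A\preceq \mathrm{tw}S$ for every such centre. The canonical score is thus a part that all of these scores share.

\bigskip

The remaining part can be large. Take the energy score, a half-space $A$ in dimension at least two, and points $x\in A$ and $y\notin A$ that approach a boundary point other than $x_0$. The unweighted score of the forecast $\delta_x$ at $y$ tends to zero, while the threshold-weighted score does not. Hence $\mathrm{tw}S$ is not a component of any multiple of $S$.

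\subsection{Computation for ensemble forecasts}

For an ensemble, Equation \ref{eq:cw} is the usual double sum in the kernel $\rho_w$, which can be approximated as follows. Choose distinct nodes $z_0,\dots,z_n$, ordered so that $w(z_0)\le\dots\le w(z_n)$, and put $k(x,x')=\frac12\{\rho(x,z_0)+\rho(x',z_0)-\rho(x,x')\}$. Suppose that the matrix $(k(z_i,z_j))_{i,j=1}^n$ is non-singular, as it is for the energy score. Let $L$ be its lower triangular Cholesky factor, let $a(x)=L^{-1}(k(z_i,x))_{i=1}^n$, and define
\begin{equation}\label{eq:chol}
\rho^{(n)}(x,x')=\rho(x,x')-\sum_{j=1}^n(1-w(z_j))\,(a_j(x)-a_j(x'))^2 .
\end{equation}

\begin{propo}\label{prop:chol}
Let $\rho$ be a continuous kernel on $\R^d$. Then $\rho^{(n)}$ defines a kernel score. If $w$ is upper semicontinuous and the sets of nodes increase to a dense set, then $\rho^{(n)}$ decreases to $\rho_w$, uniformly on compact sets.
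\end{propo}

This covers continuous weights, and the indicators of closed orthants that describe compound events. Each approximation is exactly proper, although it is only approximately localising. One factorisation serves for all forecasts and observations.

\section{Weighted multivariate scores}\label{sec:multi}

\subsection{The energy score}

Let $\X=\R^d$ with $d\ge2$, let $\beta\in(0,2)$, and let $\M$ be the class of distributions with a finite moment of order $\beta$. The energy score $\mathrm{ES}$ has kernel $\|x-x'\|^\beta$. By Equation \ref{eq:inf}, canonical weighting respects its symmetries: if $\psi$ is a similarity of $\R^d$ with ratio $\lambda$, then
\begin{equation}\label{eq:equiv}
\rho_{\psi(A)}(\psi(x),\psi(x'))=\lambda^\beta\rho_A(x,x').
\end{equation}
For $A\ne\R^d$, define $k_A(x,x')=\langle\Pi_A(\varphi(x)-\varphi(z)),\Pi_A(\varphi(x')-\varphi(z))\rangle$, which is the same for all $z\notin A$. Then
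\begin{equation}\label{eq:kA}
\mathrm{ES}_A(P,y)=\E_P[k_A(X,X')]-2\E_P[k_A(X,y)]+k_A(y,y).
\end{equation}
Put $s=(d+\beta)/2$, and
\[
c=\frac{\beta\,\Gamma(d/2)}{4\,\Gamma(s)\Gamma(1-\beta/2)},\qquad
\omega=\frac{\Gamma(d/2)}{\pi^{d/2}},\qquad
g(a,r)=c\int_0^a\frac{u^{s-1}}{(u+r^2)^{d/2}}\dd u .
\]

\begin{theorem}\label{thm:es}
Let $e$ be a unit vector.
\begin{enumerate}[(i)]
\item Let $K(x)=(e\cdot x)_+^s/\|x\|^d$, with $K(0)=0$. If $w(z)$ is a non-decreasing function of $e\cdot z$, then
\begin{equation}\label{eq:thr}
\cw\mathrm{ES}(P,y;w)=4^s\omega c\int_{\R^d}\big(\E_P[K(X-z)]-K(y-z)\big)^2\,w(z)\dd z .
\end{equation}
\item For the half-space $A=\{e\cdot x>t\}$, let $q(x)=2(e\cdot x-t)_+$. For the ball $A=\{\|x\|<1\}$, let $q(x)=(1-\|x\|^2)_+$. In both cases,
\[
k_A(x,y)=g(q(x)q(y),\|x-y\|).
\]
\item For $A=\{\|x\|>1\}$ and $q(x)=(\|x\|^2-1)_+$,
\[
k_A(x,y)=g(q(x)q(y),\|x-y\|)-\frac{g(q(x),1)\,g(q(y),1)}{g(1,0)} .
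\]
\end{enumerate}
The same formulae hold for the closures of these regions.
\end{theorem}

Setting $d=\beta=1$ in Equation \ref{eq:thr} makes $K$ a step function and the constant one, which gives the twCRPS. The equation is a multivariate counterpart of the moving-average representation of \citet{MVN68}. The function in (ii) is, up to a constant, the Green function of $(-\Delta)^s$ found by \citet{Boggio05} for integer $s$, and extended to general $s$ by \citet{DG17} and \citet{Aba19}. Its appearance reflects the known link between such Green functions and conditioned fractional Brownian fields \citep{Lodhia16}. We give a direct derivation.

\bigskip

As an example, take the total exceedance event of \citet{Allen22}, in which the precipitation over three days reaches 75mm. Here $d=3$, $\beta=1$ and $q(x)=2(x_1+x_2+x_3-75)_+/\sqrt3$. Evaluating the integral gives
\[
k_A(x,y)=\frac{(r_*-r)^2}{4r_*},\qquad r=\|x-y\|,\quad r_*=\sqrt{r^2+q(x)q(y)},
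\]
with $0/0=0$. Inserted into Equation \ref{eq:kA}, this gives an elementary score with no tuning parameter, which is defined even when no ensemble member exceeds the threshold.

\bigskip

For general weights, the canonical score has the following properties, neither of which was among the requirements.

\begin{propo}\label{prop:es}
\begin{enumerate}[(i)]
\item The kernel $\rho_w$ is continuous for every $w$. If $w$ is lower semicontinuous, then $\cw\mathrm{ES}(\cdot,\cdot\,;w)$ is strictly locally proper on $\{w>0\}$.
\item Let $w$ be continuous at $x$, let $X\sim P\in\M$, and let $P_\varepsilon$ be the law of $x+\varepsilon X$. Then
\[
\lim_{\varepsilon\downarrow0}\varepsilon^{-\beta}\,\cw\mathrm{ES}(P_\varepsilon,x+\varepsilon y;w)=w(x)\,\mathrm{ES}(P,y).
\]
\end{enumerate}
\end{propo}

Thus small errors near $x$ are penalised $w(x)$ times as heavily as under the energy score. This is the multivariate form of the relation $v'=w$ between a univariate chaining function and its weight.

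\subsection{What cannot be achieved}

Because Theorem \ref{thm:greatest} covers all proper scoring rules, it also yields impossibility results.

\begin{propo}\label{prop:no}
\begin{enumerate}[(i)]
\item Let $S$ have a continuous kernel $\rho$ on $\R^d$, and suppose that $\rho(x,y)>0$ for two boundary points $x,y$ of $A$. Then $S$ is not the sum of two proper scoring rules that are localising on $A$ and on its complement, respectively.
\item The inverse multiquadric score, with kernel $1-(1+\|x-x'\|^2)^{-1/2}$, has no non-zero component that is localising on $A$ if the complement of $A$ has an interior point.
\item The variogram score, with kernel $\sum_{i,j}h_{ij}(|x_i-x_j|^p-|x_i'-x_j'|^p)^2$, has no non-zero component that is localising on $\{\sum_ix_i\ge t\}$ or on $\{\min_ix_i\ge t\}$.
\end{enumerate}
\end{propo}

By (i), (W4) cannot be strengthened to linearity in the weight. The CRPS can be split at a threshold only because the boundary of a half-line is a single point. What survives is the comonotonic additivity of the integral in Equation \ref{eq:cw}: the canonical score is additive over weights that are increasing functions of one common measure of impact. Parts (ii) and (iii) show that the kernel matters. For these two kernels and regions, a non-trivial localising score is never a share of the original score.

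\section{Beyond kernel scores}\label{sec:beyond}

It is natural to ask which other scoring rules have a regret that can be attributed to regions as in Equation \ref{eq:inf}. We answer this for categorical outcomes. Let $\X=\{1,\dots,n\}$ with $n\ge4$, and let $\M$ be the set of strictly positive probability vectors. Call a proper scoring rule $S$ \emph{smooth} if $G(p)=-S(p,p)$ is twice continuously differentiable on $\M$, with positive definite Hessian. The regret that cannot be avoided by changing the forecast outside $A$ is
\[
r_A(p,q)=\inf\{d_S(p',q):p'\in\M,\ p'_i=p_i\text{ for all }i\in A\}.
\]

\begin{defin}
The scoring rule $S$ is \emph{localisable} if, for every $A$ and all $q,q'\in\M$ that agree on $A$, we have $r_A(p,q)=r_A(p,q')$ for all $p$ sufficiently close to $q$.
\end{defin}

That is, the unavoidable cost of a small error on $A$ does not depend on the true distribution outside $A$.

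\begin{theorem}\label{thm:class}
A smooth proper scoring rule is localisable if and only if it is a kernel score, or, up to an affine function,
\begin{equation}\label{eq:log}
G(p)=\kappa\sum_{i\in J}(p_i+a_i)\log|p_i+a_i|,
\end{equation}
where $\kappa$ and $a_i\notin(-1,0)$ are constants and $J$ omits at most one outcome. In these cases, $S$ has a greatest localising component $S_A$ on every $A$, and $d_{S_A}(p,q)=r_A(p,q)$ for $p$ near $q$. Moreover, Equation \ref{eq:cw} gives the only family of proper scoring rules $S^w$ that is monotone in $w$, satisfies (W4), and has $S^{\one_A}=S_A$ for all $A$.
\end{theorem}

We refer to the scores in Equation \ref{eq:log} as shifted logarithmic scores. For the logarithmic score itself, the log-sum inequality gives
\[
r_A(p,q)=\sum_{i\in A}q_i\log\frac{q_i}{p_i}+q(A^c)\log\frac{q(A^c)}{p(A^c)},
\]
and $S_A$ is the censored likelihood score. The two classical weighted scores are therefore both greatest localising components. The proof uses a condition on the inverse Hessian that also arises in the theory of cuts and of diagonal exponential families \citep{BNK95,BarLev94}, and it follows the functional-equation approach of that theory.

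\section{Discussion}\label{sec:disc}

Once four requirements are accepted, a kernel score and a weight function determine a weighted score, with no chaining function, centre or pivot left to choose. The result contains the twCRPS for one- and two-tailed weights, and supplies its multivariate analogue. The same principle leads to the censored likelihood, and Theorem \ref{thm:class} shows why kernel and logarithmic scores are special in this respect.

\bigskip

The requirements concern the meaning of a weighted score as a share of an overall score. They do not imply that it gives the most powerful test of equal predictive performance, and we make no such claim. An empirical comparison with the existing weighted scores would be valuable, as would rates of convergence for Equation \ref{eq:chol}.

\section*{Appendix}

For a proper scoring rule $T$, write $G_T(P)=-T(P,P)$ and $\ell_P(\mu)=-\int T(P,y)\dd\mu(y)$. The function $G_T$ is a supremum of affine functions, and hence convex. It follows that $G_{T'}-G_T$ is convex whenever $T\preceq T'$. Directly from the definitions,
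\begin{equation}\label{eq:breg}
d_T(P,Q)=G_T(Q)-G_T(P)-\ell_P(Q-P),\qquad d_T(P,Q)+d_T(Q,P)=(\ell_Q-\ell_P)(Q-P).
\end{equation}
Let $V=\{a(P-Q):a\ge0,\ P,Q\in\M\}$. This is a linear space, and $m(V)$ is dense in $\HH$.

\bigskip

Suppose that $T\preceq S$ for a kernel score $S$. Given $P,Q\in\M$, put $P_\lambda=(1-\lambda)P+\lambda Q$ and $\gamma(\lambda)=G_T(P_\lambda)$. Since $0\le d_T(P_\lambda,P_{\lambda'})\le(\lambda-\lambda')^2d_S(P,Q)$, Equation \ref{eq:breg} shows that $\gamma$ is differentiable on the closed interval $[0,1]$, with
\begin{equation}\label{eq:seg}
\gamma'(\lambda)=\ell_{P_\lambda}(Q-P),\qquad d_T(P,Q)=\gamma(1)-\gamma(0)-\gamma'(0).
\end{equation}
In particular, $G_T$ is continuous along every closed segment in $\M$. Hence, for any $U\in\M$,
\begin{equation}\label{eq:eta}
\gamma_\eta(\lambda):=G_T((1-\eta)P_\lambda+\eta U)\longrightarrow\gamma(\lambda)\qquad\text{as }\eta\downarrow0 .
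\end{equation}

\subsection*{Proof of Theorem \ref{thm:greatest}}

If $P$ and $Q$ agree on $A$, then $P-Q$ has mass zero and is concentrated outside $A$, so $m(P-Q)\in N_A$. Thus $S_A$ is localising. The difference $S-S_A$ is the kernel score with feature map $(I-\Pi_A)\varphi$, and is therefore proper.

\bigskip

Let $T\preceq S$ be proper and localising on $A$. Fix $P,Q\in\M$, put $\mu=Q-P$, and let $\nu\neq0$ be as in Equation \ref{eq:inf}. Suppose first that $P\pm\varepsilon\nu$ and $Q\pm\varepsilon\nu$ belong to $\M$ for some $\varepsilon>0$. For $0\le\lambda<\lambda+h\le1$, put $\Lambda=\ell_{P_{\lambda+h}}-\ell_{P_\lambda}$. As $T$ is localising, $\ell_{P_{\lambda+h}+a\nu}=\ell_{P_{\lambda+h}}$ for $|a|\le\varepsilon$. Applying the second identity in Equation \ref{eq:breg} to $P_\lambda$ and $P_{\lambda+h}+a\nu$ gives
\begin{equation}\label{eq:two}
0\le\Lambda(h\mu+a\nu)\le2\|m(h\mu+a\nu)\|^2,\qquad |a|\le\varepsilon .
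\end{equation}
The lower bound at $a=\pm\varepsilon$ and the upper bound at $a=0$ yield
\[
\varepsilon|\Lambda(\nu)|\le\Lambda(h\mu)\le2h^2\|m(\mu)\|^2 .
\]
So $\lambda\mapsto\ell_{P_\lambda}(\nu)$ has derivative zero, and $\Lambda(\nu)=0$. Taking $a=h\le\varepsilon$ in Equation \ref{eq:two} now gives $\gamma'(\lambda+h)-\gamma'(\lambda)\le2h\|m(\mu+\nu)\|^2$. Hence $\gamma(\lambda)-\lambda^2\|m(\mu+\nu)\|^2$ is concave.

\bigskip

For general $P$ and $Q$, let $U$ be the average of the Dirac measures that make up $\nu$. The preceding argument applies to $(1-\eta)P+\eta U$ and $(1-\eta)Q+\eta U$, and shows that $\gamma_\eta(\lambda)-\lambda^2\|m((1-\eta)\mu+\nu)\|^2$ is concave. By Equation \ref{eq:eta}, concavity persists at $\eta=0$. Equation \ref{eq:seg} then gives $d_T(P,Q)\le\|m(\mu+\nu)\|^2$. This also holds for $\nu=0$, and taking the infimum over $\nu$ proves that $T\preceq S_A$.

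\subsection*{Proof of Theorem \ref{thm:main}}

The following lemma says that a self-adjoint operator is determined by the Markov inequalities that it satisfies.

\begin{lemma}\label{lem:rigid}
Let $(E_t)_{t\in[0,1]}$ be a decreasing family of orthogonal projections on a separable Hilbert space, with $E_1=0$, and let $W=\int_0^1E_t\dd t$. If $B$ is a bounded self-adjoint operator with
\[
tE_t\le B\le tI+(1-t)E_t\qquad\text{for all }t\in[0,1],
\]
then $B=W$.
\end{lemma}

\begin{proof}
Complexify the space. For $t<1$, replace $E_t$ by its strong limit from the right, which affects neither $W$ nor the inequalities. Put $E_t=I$ for $t<0$ and $E_t=0$ for $t>1$. Then $I-E_t$ is the spectral resolution of $W$, so $E_t=\one_{(t,\infty)}(W)$.

Let $k$ be a bounded probability density that vanishes outside $(0,1]$, and put $a=\int rk(r)\dd r$ and $b=\int rk(r)^2\dd r$. Fix a vector $x$, and define
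\[
f_t=k(t-W)x,\qquad \tilde f_t=k(W-t)x,\qquad t\in\R .
\]
Then $E_tf_t=0$ and $E_t\tilde f_t=\tilde f_t$, and $f_t=0$ unless $t\in[0,2]$. The spectral theorem gives
\begin{equation}\label{eq:mom}
\int f_t\dd t=x,\qquad\int tf_t\dd t=(W+aI)x,\qquad\int t\big(\|f_t\|^2-\|\tilde f_t\|^2\big)\dd t=2b\|x\|^2 .
\end{equation}
The Fourier transforms of $t\mapsto f_t$ and $t\mapsto\tilde f_t$ are $\hat k(\xi)e^{-i\xi W}x$ and $\hat k(-\xi)e^{-i\xi W}x$. Since $|\hat k(\xi)|=|\hat k(-\xi)|$, Plancherel's theorem yields the equality in
\begin{equation}\label{eq:refl}
\int\langle Bf_t,f_t\rangle\dd t=\int\langle B\tilde f_t,\tilde f_t\rangle\dd t\ge\int t\|\tilde f_t\|^2\dd t .
\end{equation}
The inequality holds because $B\ge tE_t$ for all real $t$.

For $t\in[0,2]$, the operator $U_t=tI+(1-t)E_t-B$ satisfies $0\le U_t\le2I$ and $U_tf_t=(tI-B)f_t$. By Equations \ref{eq:mom} and \ref{eq:refl},
\[
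\int_0^2\|U_tf_t\|^2\dd t\le2\int_0^2\langle U_tf_t,f_t\rangle\dd t\le4b\|x\|^2 .
\]
As $\int_0^2U_tf_t\dd t=(W+aI-B)x$, the Cauchy--Schwarz inequality gives $\|(W+aI-B)x\|^2\le8b\|x\|^2$. Finally, choose $k(r)=1/(Lr)$ on $[e^{-L},1]$, and zero elsewhere. Then $a\le1/L$ and $b=1/L$, and letting $L\to\infty$ shows that $Bx=Wx$.
\end{proof}

\emph{Existence.} The family $\Pi_{\{w>t\}}$ is monotone, so $W$ is well defined as a weak integral, with $0\le W\le I$. The right side of Equation \ref{eq:cw} equals $\|W^{1/2}(m(P)-\varphi(y))\|^2$, and is thus a kernel score. Requirement (W1) follows from Theorem \ref{thm:greatest}, since $\{w>t\}\subset\{w>0\}$.

If $S$ is localising on $A$, then $\rho(z,z')=S(\delta_z,z')=S(\delta_{z'},z')=0$ for $z,z'\notin A$. Hence $\Pi_A=I$, which gives (W2). The relation $S\preceq T$ orders the squared seminorms $\|m(\cdot)\|^2$ of the two kernel scores on $V$, and the infimum in Equation \ref{eq:inf} increases with both the seminorm and $A$. This gives (W3). For $b>0$, the set $\{a+bw>t\}$ is $\X$ if $t<a$, is $\{w>(t-a)/b\}$ if $a\le t<a+b$, and is empty otherwise. This gives (W4), the case $b=0$ being immediate.

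\bigskip

\emph{Uniqueness for indicators.} Consider any rule that satisfies (W1)--(W4). By (W2) with $A=\X$, and (W3), $S^{\one_A}\preceq S$. By (W1) and Theorem \ref{thm:greatest}, $S^{\one_A}\preceq S_A$. Conversely, $S_A$ is a localising kernel score with $S_A\preceq S$, so (W2) and (W3) give $S_A=(S_A)^{\one_A}\preceq S^{\one_A}$. Hence $S^{\one_A}=S_A$.

\bigskip

\emph{Uniqueness for general weights.} Put $T=S^w$, $A_t=\{w>t\}$ and $E_t=\Pi_{A_t}$. Since $t\one_{A_t}\le w\le t+(1-t)\one_{A_t}$, requirements (W3) and (W4) give
\begin{equation}\label{eq:sand}
tS_{A_t}\preceq T\preceq tS+(1-t)S_{A_t},\qquad t\in[0,1].
\end{equation}
If $T$ were known to be a kernel score, Lemma \ref{lem:rigid} would finish the proof. To treat general $T$, we pass to Hessians in finite dimensions. Call a symmetric bilinear form $b$ on a subspace of $V$ \emph{admissible} if
\[
t\|E_tm(\nu)\|^2\le b(\nu,\nu)\le t\|m(\nu)\|^2+(1-t)\|E_tm(\nu)\|^2
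\]
for all $t\in[0,1]$ and all $\nu$ in that subspace. Such a form satisfies $|b(\nu,\nu')|\le\|m(\nu)\|\|m(\nu')\|$. Fix $P,Q\in\M$ and $\varepsilon>0$, and put $\mu=Q-P$ and $D=\langle Wm(\mu),m(\mu)\rangle$.

\bigskip

We claim that there is a finite-dimensional subspace $V_0\ni\mu$ on which every admissible form satisfies $|b(\mu,\mu)-D|<\varepsilon$. Suppose not. The set of all functions $b\colon V\times V\to\R$ with $|b(\nu,\nu')|\le\|m(\nu)\|\|m(\nu')\|$ is compact in the product topology. For each finite-dimensional $V_0\ni\mu$, those $b$ that restrict to an admissible form on $V_0$ and satisfy $|b(\mu,\mu)-D|\ge\varepsilon$ make up a non-empty closed subset. These subsets have the finite intersection property, so there is an admissible form on all of $V$ with $|b(\mu,\mu)-D|\ge\varepsilon$. As $m(V)$ is dense, $b(\nu,\nu')=\langle Bm(\nu),m(\nu')\rangle$ for an operator $B$ that satisfies the hypotheses of Lemma \ref{lem:rigid}. Then $B=W$, a contradiction.

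\bigskip

Choose finitely many elements of $\M$, including $P$ and $Q$, whose differences span a space containing $V_0$, and let $\mathcal{C}$ be their convex hull. By Equation \ref{eq:sand}, the functions
\[
G_T-tG_{S_{A_t}}\qquad\text{and}\qquad tG_S+(1-t)G_{S_{A_t}}-G_T
\]
are convex on $\mathcal{C}$. Here $G_S$ and $G_{S_{A_t}}$ are quadratic, with second derivatives $2\|m(\nu)\|^2$ and $2\|E_tm(\nu)\|^2$ in the direction $\nu$. The convex function $G_T$ is continuous on the relative interior of $\mathcal{C}$.

Convolve $G_T$ with a smooth probability density of small support in the affine hull of $\mathcal{C}$. Convolution preserves convexity and the Hessians of quadratics, so half the Hessian of the result is admissible wherever it is defined. Its value at $(\mu,\mu)$ thus lies within $\varepsilon$ of $D$. Take $U$ in the relative interior of $\mathcal{C}$ and $\eta\in(0,1)$, and shrink the support of the density to a point. We find that
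\[
\gamma_\eta(\lambda)-(1-\eta)^2(D-\varepsilon)\lambda^2\ \text{ is convex},\qquad
\gamma_\eta(\lambda)-(1-\eta)^2(D+\varepsilon)\lambda^2\ \text{ is concave}.
\]
Equation \ref{eq:sand} with $t=1$ shows that $T\preceq S$, so Equations \ref{eq:seg} and \ref{eq:eta} apply. Letting $\eta\downarrow0$ gives $|d_T(P,Q)-D|\le\varepsilon$. Since $\varepsilon$ is arbitrary, $T$ has the same divergence as $\cw S(\cdot,\cdot\,;w)$.

\subsection*{Proof of Proposition \ref{prop:crps}}

Take $\HH=L^2(\R)$ and $\varphi(x)=\one\{x\le\cdot\}-\one\{0\le\cdot\}$, so that $m(F)-\varphi(y)=\Delta$. The differences of features are, up to sign, indicators of intervals. If $A^c$ is an interval, then $N_A=L^2(A^c)$, and $\Pi_A$ is multiplication by $\one_A$. In the first case, $W$ is therefore multiplication by $w$. If $A=[a,b]$, then $N_A$ is spanned by $L^2(A^c)$ and $\one_A$. Hence $\Pi_A$ restricts a function to $A$ and subtracts its mean there.

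\subsection*{Proof of Proposition \ref{prop:chol}}

Let $e_1,\dots,e_n$ be the Gram--Schmidt orthonormalisation of $\varphi(z_j)-\varphi(z_0)$, $j=1,\dots,n$. Then $a_j(x)=\langle\varphi(x)-\varphi(z_0),e_j\rangle$. Let $w_n$ equal $w$ at the nodes and one elsewhere. For $t<1$, the ordering of the nodes gives
\[
\Pi_{\{w_n>t\}}=I-\sum_{j=1}^n\one\{w(z_j)\le t\}\langle\cdot,e_j\rangle e_j .
\]
Integrating over $t$ shows that $\rho^{(n)}=\rho_{w_n}$, which is the kernel of a kernel score.

As the nodes increase, $\Pi_{\{w_n>t\}}$ decreases strongly to a projection $F_t\ge\Pi_{\{w>t\}}$. The set $\{w<t\}$ is open, so the nodes that it contains become dense in it. Since $\varphi$ is continuous, $F_t\le\Pi_{\{w>t-\varepsilon\}}$ for all $\varepsilon>0$. Integration gives $\rho_w\le\lim\rho^{(n)}\le\rho_w+\varepsilon\rho$. All of these kernels have continuous feature maps, so Dini's theorem completes the proof.

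\subsection*{Proof of Theorem \ref{thm:es}}

\emph{Properties of $g$.} We have $g(\lambda^2a,\lambda r)=\lambda^\beta g(a,r)$ and $g(a,0)=(2c/\beta)a^{\beta/2}$. An integration by parts gives
\[
\lim_{a\to\infty}\{g(a,0)-g(a,r)\}=cr^\beta\int_0^\infty u^{\beta/2-1}\left\{1-\Big(\frac u{1+u}\Big)^{d/2}\right\}\dd u
=cr^\beta\,\frac d\beta\,\frac{\Gamma(s)\Gamma(1-\beta/2)}{\Gamma(1+d/2)}=\frac{r^\beta}2 .
\]
Consequently, if $q_1,q_2\to\infty$ with $q_1-q_2$ bounded, then, because $\beta<2$,
\begin{equation}\label{eq:lim}
g(q_1^2,0)+g(q_2^2,0)-2g(q_1q_2,r)=\frac{2c}\beta\big(q_1^{\beta/2}-q_2^{\beta/2}\big)^2+2\{g(q_1q_2,0)-g(q_1q_2,r)\}\longrightarrow r^\beta .
\end{equation}

\emph{A feature map.} By Equation \ref{eq:equiv}, we may take $e$ to be the last coordinate vector, and we write $x=(\bar x,x_d)$. The Cauchy densities $p_\tau(\bar x)=\omega\tau(\tau^2+\|\bar x\|^2)^{-d/2}$ on $\R^{d-1}$ have Fourier transforms $e^{-\tau\|\xi\|}$, so $p_\tau*p_\sigma=p_{\tau+\sigma}$. Moreover, $K(x)=\omega^{-1}x_d^{s-1}p_{x_d}(\bar x)$ for $x_d>0$. For $t<\min(x_d,y_d)$ and $q(x)=2(x_d-t)_+$, it follows that
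\begin{align}
4^s\omega c\int_{z_d>t}K(x-z)K(y-z)\dd z
&=4^sc\int_t^{\min(x_d,y_d)}\frac{\{(x_d-\tau)(y_d-\tau)\}^{s-1}(x_d+y_d-2\tau)}{\{(x_d+y_d-2\tau)^2+\|\bar x-\bar y\|^2\}^{d/2}}\dd\tau\notag\\
&=g(q(x)q(y),\|x-y\|),\label{eq:half}
\end{align}
by the substitution $u=4(x_d-\tau)(y_d-\tau)$. For other $t$, the first and last expressions both vanish. Letting $t\to-\infty$ and using Equation \ref{eq:lim}, we see that
\[
\varphi(x)=(4^s\omega c)^{1/2}\{K(x-\cdot)-K(-\,\cdot)\}
\]
belongs to $L^2(\R^d)$ and satisfies $\|\varphi(x)-\varphi(y)\|^2=\|x-y\|^\beta$.

\bigskip

\emph{Half-spaces.} Let $A=\{z_d>t\}$. We claim that $N_A=L^2(A^c)$. As $K(x-z)=0$ for $z_d\ge x_d$, we have $N_A\subset L^2(A^c)$. Let $h\in L^2(A^c)$ be orthogonal to $N_A$, and let $\hat h(\xi,\sigma)$ be its Fourier transform in the first $d-1$ variables. For $\tau\le t$, put
\[
F(\xi,\tau)=\int_{-\infty}^\tau(\tau-\sigma)^{s-1}e^{-(\tau-\sigma)\|\xi\|}\,\hat h(\xi,\sigma)\dd\sigma .
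\]
Fix a non-zero $v\in\R^{d-1}$. By Plancherel's theorem, orthogonality to $\varphi(u,\tau)-\varphi(u+v,\tau)$ means that
\[
\int e^{i\xi\cdot u}(1-e^{i\xi\cdot v})F(\xi,\tau)\dd\xi=0\qquad\text{for all }u\in\R^{d-1}.
\]
The integrand is integrable by the Cauchy--Schwarz inequality in $(\xi,\sigma)$. Hence $F(\cdot,\tau)=0$ almost everywhere.

For almost every $\xi$, the function $F(\xi,\cdot)$ thus vanishes at all rational $\tau\le t$. It is a convolution of two square-integrable functions, so it is continuous, and vanishes for all $\tau\le t$. Put $\zeta(\sigma)=e^{\sigma\|\xi\|}\hat h(\xi,\sigma)$, which has finite absolute moments of all orders when $\xi\ne0$. We have shown that $\int_{-\infty}^\tau(\tau-\sigma)^{s-1}\zeta(\sigma)\dd\sigma=0$ for $\tau\le t$. Convolving with $\tau_+^{j-s-1}$, for an integer $j>s$, gives the same identity with $j$ in place of $s$. Differentiating $j$ times gives $\zeta=0$ almost everywhere. Thus $h=0$, which proves the claim.

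It follows that $\HH=L^2(\R^d)$ and that $\Pi_A$ is multiplication by $\one_A$. By continuity of $\varphi$, the space $N_A$ depends only on the closure of $A^c$, so the same holds for closed half-spaces. This observation also gives the last sentence of the theorem. For $w$ as in (i), each set $\{w>t\}$ is a half-space of this form, empty, or $\R^d$. So $W$ is multiplication by $w$, which proves (i). Equation \ref{eq:half} proves (ii) for half-spaces.

\bigskip

\emph{Balls.} Write $x^*=x/\|x\|^2$. We have $2\langle\varphi(x),\varphi(y)\rangle=\|x\|^\beta+\|y\|^\beta-\|x-y\|^\beta$ and $\|x^*-y^*\|=\|x-y\|/(\|x\|\|y\|)$. Hence $\varphi(x)\mapsto\|x\|^\beta\varphi(x^*)$, $x\ne0$, extends to a unitary operator on $\HH$. If $0\notin A$, then $N_A$ is the closed span of $\{\varphi(z):z\notin A\}$, and this operator maps it onto $N_{A^*}$, where $A^*=\{x^*:x\in A\}$. Therefore,
\begin{equation}\label{eq:kelvin}
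k_A(x,y)=\|x\|^\beta\|y\|^\beta k_{A^*}(x^*,y^*),\qquad x,y\ne0 .
\end{equation}
For $A=\{x_d>1/2\}$, the set $A^*$ is the open unit ball centred at $e$, and $1-\|x^*-e\|^2=(2x_d-1)/\|x\|^2$. The homogeneity of $g$ and a translation now give (ii) for the unit ball $\mathbb{B}$.

For $A=\{\|x\|>1\}$, we have $A^*=\mathbb{B}\setminus\{0\}$. Removing the origin adds one vector to the span that defines $N_{\mathbb{B}}$, so
\[
k_{A^*}(x,y)=k_{\mathbb{B}}(x,y)-\frac{k_{\mathbb{B}}(x,0)\,k_{\mathbb{B}}(y,0)}{k_{\mathbb{B}}(0,0)}.
\]
Equation \ref{eq:kelvin} and the homogeneity of $g$ give (iii). In both cases, the point excluded by the inversion lies outside the region, where both sides of the claimed formula vanish.

\subsection*{Proof of Proposition \ref{prop:es}}

(i) The feature map $W^{1/2}\varphi$ is continuous, and hence so is $\rho_w$. For $\mu\in V$, the quantity $\|m(\mu)\|^2$ is a fixed positive multiple of $\int|\hat\mu(\xi)|^2\|\xi\|^{-d-\beta}\dd\xi$ \citep{SR13}. Let $f$ be smooth with compact support in an open set $A$. Fourier inversion and the Cauchy--Schwarz inequality give $(\int f\dd\mu)^2\le C_f\|m(\mu)\|^2$ for a finite constant $C_f$. The left side is unchanged when a measure $\nu$ as in Equation \ref{eq:inf} is added to $\mu$, so
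\[
(\E_Pf-\E_Qf)^2\le C_f\,d_{\mathrm{ES}_A}(P,Q).
\]
If the divergence of $\cw\mathrm{ES}$ vanishes at $(P,Q)$, then so does that of $\mathrm{ES}_{\{w>t\}}$ for every $t>0$. These sets are open, so $P$ and $Q$ agree on each of them, and hence on their increasing union $\{w>0\}$.

\bigskip

(ii) Let $\mathbb{B}_R$ be the open ball of radius $R$ about the origin. By Equation \ref{eq:equiv}, Theorem \ref{thm:es}(ii) holds for it with $q(z)=(R^2-\|z\|^2)_+/R$. Equation \ref{eq:lim} shows that $\|\Pi_{\mathbb{B}_R}h\|\to\|h\|$ as $R\to\infty$, for every $h=\varphi(z)-\varphi(z')$. Hence $\Pi_{\mathbb{B}_R}\to I$ strongly. Also $\Pi_{\mathbb{B}_R^c}\to0$ strongly, since it annihilates each such $h$ for large $R$.

Put $A_{t,\varepsilon}=\{z:w(x+\varepsilon z)>t\}$. By Equation \ref{eq:equiv}, the expression in (ii) equals $\int_0^1\|\Pi_{A_{t,\varepsilon}}(m(P)-\varphi(y))\|^2\dd t$. For fixed $t$ and $R$, and small $\varepsilon$, the set $A_{t,\varepsilon}$ contains $\mathbb{B}_R$ if $t<w(x)$, and is contained in $\mathbb{B}_R^c$ if $t>w(x)$. Dominated convergence gives the result.

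\subsection*{Proof of Proposition \ref{prop:no}}

(i) Both summands would be components of $S$, so Theorem \ref{thm:greatest} would give $\rho(x,y)\le\rho_A(x,y)+\rho_{A^c}(x,y)$. By continuity, $\varphi(x)-\varphi(y)$ belongs to both $N_A$ and $N_{A^c}$. The right side is therefore zero, a contradiction.

\bigskip

For (ii) and (iii), it suffices by Theorem \ref{thm:greatest} to show that $N_A=\HH$. The function $(1+\|x\|^2)^{-1/2}$ is the characteristic function of the product of a standard normal variable and an independent standard normal vector. The law $\Lambda$ of this product has a finite exponential moment. Each function $\langle h,\varphi(\cdot)\rangle$ is, up to a constant, the Fourier transform of a measure with density in $L^2(\Lambda)$, and is thus real analytic. If $h\in N_A^\perp$, this function is constant on an open set. It is then constant everywhere, and $h=0$.

The feature map of the variogram score is invariant under shifts along $(1,\dots,1)$. For the stated regions, every $\varphi(x)$ therefore equals $\varphi(z)$ for some $z\notin A$.

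\subsection*{Proof of Theorem \ref{thm:class}}

Here $V=\{u\in\R^n:\sum_iu_i=0\}$, and gradients are regarded as linear functionals on $V$. Let $C(p)$ be the inverse Hessian: for $\theta\in\R^n$, the vector $u=C(p)\theta\in V$ is defined by $D^2G(p)(u,v)=\theta\cdot v$ for all $v\in V$. The matrix $C$ is continuous in $p$, symmetric and positive semidefinite, and its null space consists of the constant vectors.

The cases $A=\emptyset$ and $A=\X$ are trivial. For other $A$, the block $C_{AA}$ is positive definite, and
\begin{equation}\label{eq:schur}
\min\{D^2G(u,u):u\in V,\ u_A=x\}=x^\top C_{AA}^{-1}x .
\end{equation}
We have $d_S(q+u,q)=\frac12D^2G(q)(u,u)+o(\|u\|^2)$, and $d_S(q+\lambda u,q)$ is increasing in $\lambda\ge0$. It follows that $r_A(p,q)=\frac12x^\top C_{AA}(q)^{-1}x+o(\|x\|^2)$, where $x=p_A-q_A$. Taking $A=\{i,j\}$, we see that localisability implies
\begin{equation}\label{eq:cut}
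C_{ij}(p)\text{ depends only on }(p_i,p_j),\qquad\text{for all }i,j,\text{ including }i=j .
\end{equation}

\emph{Solving Equation \ref{eq:cut}.} Fix $i$ and $p_i$, and regard $C_{ij}$ as a function $f_j$ of $p_j$ for $j\ne i$. The sum $\sum_{j\ne i}f_j(p_j)=-C_{ii}$ is constant. Since $n\ge4$, the remaining mass can always be placed on a further outcome, and so
\[
f_j(y+\varepsilon)-f_j(y)=f_k(y'+\varepsilon)-f_k(y')
\]
for distinct $j,k\ne i$ and all positive $y,y',\varepsilon$ with $y+y'+\varepsilon<1-p_i$. The continuous functions $f_j$ are therefore affine, with a slope that does not depend on $j$. By symmetry, $C_{ij}$ is affine in each of its two arguments, and is hence a polynomial. Comparing slopes shows that
\[
C_{ij}=\alpha p_ip_j+b_ip_j+b_jp_i+c_{ij},\qquad i\ne j,
\]
for constants $\alpha$, $b_i$ and $c_{ij}$. Put $h_i=\alpha p_i+b_i$.

Locally, the inverse $p(\theta)$ of the gradient map has Jacobian $C(p(\theta))$, and is thus twice continuously differentiable. For distinct $i,j,k$, we obtain $\partial_k\partial_jp_i=h_iC_{jk}+h_jC_{ik}$. Symmetry in $j$ and $k$ gives
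\begin{equation}\label{eq:int}
h_jC_{ik}=h_kC_{ij}\qquad\text{for distinct }i,j,k .
\end{equation}

Suppose that $\alpha\ne0$. Then $C_{ij}=h_ih_j/\alpha+c'_{ij}$ for constants $c'_{ij}$, and Equation \ref{eq:int} becomes $h_jc'_{ik}=h_kc'_{ij}$. As $p_j$ and $p_k$ vary independently, all $c'_{ij}$ vanish. With the constant $\sigma=\sum_ih_i$, the zero row sums give $C=(hh^\top-\sigma\operatorname{diag}h)/\alpha$. Here $\sigma\ne0$ because $C$ has rank $n-1$, and $h_i\ne0$ because $C_{ii}>0$. Inverting,
\[
D^2G(u,u)=-\frac1\sigma\sum_{i=1}^n\frac{u_i^2}{p_i+b_i/\alpha},
\]
which gives Equation \ref{eq:log} with $J=\X$.

Suppose that $\alpha=0$. If all $b_i$ vanish, then $C$ is constant, $G$ is a convex quadratic, and $S$ is a kernel score. Otherwise, say $b_1\ne0$. For distinct $j,k\ne1$, Equation \ref{eq:int} gives $b_1C_{jk}=b_kC_{1j}$. Varying $p_k$ with $p_1$ and $p_j$ fixed shows that $b_j=0$. Hence $b_j=0$ for all $j\ne1$, so $C_{jk}=0$ and $C_{jj}=-b_1p_j-c_{1j}>0$. Taking $\theta_1=0$ in the definition of $C$, we obtain $D^2G(u,u)=\sum_{j\ne1}u_j^2/C_{jj}$. This gives Equation \ref{eq:log} with $J=\X\setminus\{1\}$.

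\bigskip

\emph{The converse.} Kernel scores have constant $C$. For Equation \ref{eq:log}, put $z_i=p_i+a_i$. If $J=\X$, the constant $\sum_iz_i$ is non-zero, since otherwise $z$ would be a null vector of the Hessian in $V$. Then $\kappa C=\operatorname{diag}z-zz^\top/\sum_iz_i$. If $J=\X\setminus\{1\}$, then $\kappa C_{jk}=z_j\one\{j=k\}$ and $\kappa C_{1j}=-z_j$ for $j,k\in J$, while $\kappa C_{11}=1-p_1+\sum_{j\in J}a_j$. So Equation \ref{eq:cut} holds in every case, and $C_{AA}$ is a smooth function of $x=p_A$ alone.

Fix $q$. For small $\theta$ supported on $A$, define $p(\theta)$ by $\nabla G(p(\theta))=\nabla G(q)+\theta$. The map $\theta\mapsto p(\theta)_A$ has Jacobian $C_{AA}$, so it has a local inverse $\theta(x)$ with the symmetric Jacobian $C_{AA}(x)^{-1}$. This matrix field is therefore locally a Hessian. Its domain is convex, so it is the Hessian of a single convex function $G_A(x)$.

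Let $S_A$ be the proper scoring rule generated by $p\mapsto G_A(p_A)$. It is localising on $A$. By Equation \ref{eq:schur}, $R(p)=G(p)-G_A(p_A)$ is convex, so $S_A\preceq S$ and $d_{S_A}\le r_A$. Since $\theta(x)=\nabla G_A(x)-\nabla G_A(q_A)$, the forecast $p'=p(\theta(x))$ satisfies $p'_A=x$ and $\nabla R(p')=\nabla R(q)$. By Equation \ref{eq:breg}, $d_{S-S_A}(p',q)=0$. Hence $r_A(p,q)=d_{S_A}(p,q)$ whenever $p_A$ is near $q_A$. The right side depends on $q$ only through $q_A$, so $S$ is localisable.

\bigskip

\emph{The remaining assertions.} If $T$ is proper and $T\preceq S$, then $G_T$ and $G-G_T$ are convex. Thus $G_T$ has a locally Lipschitz gradient, which is differentiable almost everywhere. If $T$ is also localising on $A$, then $d_T\le r_A$. Comparing second-order expansions gives $D^2G_T\le D^2G_{S_A}$ almost everywhere, and so $T\preceq S_A$.

Finally, let $T=S^w$ belong to a family as in the theorem, so that Equation \ref{eq:sand} holds. Equip $V$ with the inner product $D^2G(p)$. By Equation \ref{eq:schur}, $D^2G_{S_A}(p)$ is the quadratic form of the projection onto the orthogonal complement of $\{u:u_A=0\}$. Lemma \ref{lem:rigid} therefore gives $D^2G_T(p)=\int_0^1D^2G_{S_{\{w>t\}}}(p)\dd t$ for almost every $p$, which identifies $T$ with Equation \ref{eq:cw}. That this family has the stated properties follows as in the proof of Theorem \ref{thm:main}, because greatest localising components increase with $A$.

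\end{document}
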